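# A Short Proof that Scenario Sampling Is Valid

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Graham and Pelican (2023). The theorem says that, in a binary-action supermodular game, their scenario sampler draws only scenarios whose minimal equilibrium is the observed outcome, and draws each of these with positive probability. The proof sorts the profiles below the observed one by the last observed action they omit. The truncation imposed on the shock of an observed action holds exactly when play cannot stall at any profile in that action's class. This one equivalence gives the density of the sampler, and both claims can be read off from it.

**Key words:** Supermodular games, Importance sampling, Simulated maximum likelihood, Least fixed points

## 1 Introduction

Many economic decisions, such as adopting a technology or forming a link, become more attractive when others make them too. Games with this property often have several equilibria, and an empirical model may be completed by selecting the smallest. The likelihood of an outcome is then the probability of all the taste shocks at which that outcome is selected. In a large game this event is a union of very many rectangles, called *scenarios*.

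Krauth (2006) and Soetevent and Kooreman (2007) developed simulation estimators for peer effect games. Graham and Pelican (2023), henceforth GP, introduced an importance sampler for a much wider class of games. Like the GHK simulator (Geweke, 1989; Keane, 1994; Hajivassiliou et al., 1996), it draws shocks one at a time from truncated distributions. Its truncation points come from the equilibria of counterfactual games. GP's main result, their Theorem 2, is that the sampler reaches the right scenarios and no others. Their Theorem 1 is the peer effects case.

GP's Appendix A contains the only earlier proof of which I am aware. It consists of seven lemmas, a corollary and two theorems. It first shows that the minimal equilibrium is monotone in the shocks. By comparing best-response paths, it then shows that the equilibrium takes only two values as one shock varies, and it locates the jump. An induction over the draws proves that the sampler stays on target, and a separate argument proves that it misses nothing.

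The proof given here needs none of these steps. It fixes one shock vector and shows that the sampler's inequalities are a regrouping of the conditions that define the minimal equilibrium.

The algorithm and its counterfactual thresholds are due to GP. The only fixed point fact needed is the finite case of Tarski (1955), a standard tool for supermodular games (e.g., Milgrom and Roberts, 1990), and its proof is included. Describing the end of a cascade by the sets that can stop it is familiar from the cohesive groups of Morris (2000); see also Easley and Kleinberg (2010, Chapter 19). Sorting binary vectors by the first or last place where they differ from a given one is a common device in discrete optimization (e.g., Lawler, 1972). The contribution here is the observation that this sorting yields exactly GP's thresholds.

Section 2 illustrates the idea with two players. Section 3 states the general theorem, and Section 4 concludes. The whole proof is in Appendix A. Throughout, the covariates and the parameter $\theta$ are fixed and mostly suppressed, and an action profile is identified with the set of actions taken.

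## 2 A two-player coordination game

Suppose player $i\in\{1,2\}$ acts when her shock satisfies $u_i\le a_i$, or when $u_i\le a_i+\delta$ and the other player acts. Here $\delta\ge0$. Call a profile *closed* if nobody outside it wants to join. The minimal equilibrium is $\{1,2\}$ exactly when none of the three smaller profiles is closed.

| Profile | Last player omitted | Closed when |
|---|---|---|
| $\{2\}$ | 1 | $u_1>a_1+\delta$ |
| $\{1\}$ | 2 | $u_2>a_2+\delta$ |
| $\varnothing$ | 2 | $u_1>a_1$ and $u_2>a_2$ |

Excluding the first row means requiring $u_1\le a_1+\delta$. Excluding the other two means requiring $u_2\le a_2+\delta$ if $u_1\le a_1$, and $u_2\le a_2$ otherwise. These are GP's two truncations. In a large game a class can contain exponentially many profiles, but a single inequality still excludes them all.

## 3 Supermodular games

### 3.1 Equilibria and scenarios

There are $T$ players, each with $M$ binary actions. Number the player-action pairs $i=1,\dots,n$, with $n=TM$, in the order in which the sampler loops over them. At a profile $z\subseteq\{1,\dots,n\}$, a player receives $g_i(z)-u_i$ from each of her actions $i\in z$. In GP, for $i=(t,m)$,

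$$g_i(z)=x_{tm}'\beta_m+s_m(z_{t,-m},z_{-t})'\delta_m ,$$

with $s_m$ nondecreasing and $\delta_m\ge0$. Only the monotonicity of $g_i$ will matter.

The values of $g_i$ cut the real line into finitely many *buckets* $(-\infty,c_1],(c_1,c_2],\dots,(c_L,\infty)$. A *scenario* $b$ is a product of buckets, one for each $i$.

**Assumption 1 (Monotone Game).** (i) If $z\subseteq z'$, then $g_i(z)\le g_i(z')$ for all $i$. (ii) In the population the shocks are iid with CDF $F$ and density $f$, and every bucket has positive probability.

The last condition holds for normal and logistic shocks. It is tacit in GP, since draws from truncations of $F$ cannot reach a bucket of probability zero. It makes the population probability of each scenario positive:

$$\zeta(b)=\int_b\prod_{i=1}^n f(u_i)\,du>0 .$$

As in GP's Appendix A, an *equilibrium* at $u\in\mathbb R^n$ is a fixed point of

$$G_u(z)=\{i: u_i\le g_i(z)\},$$

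and $E(u)$ denotes the minimal one, which exists by Lemma A.1. Section 3.3 comments on this definition. A scenario determines the truth of every inequality $u_i\le g_i(z)$, so $G_u$ and $E(u)$ are constant on it. Let $\mathbb B_y$ be the set of scenarios on which $E(u)=y$.

### 3.2 Scenario sampling

Fix a target profile $y$. The next two algorithms are GP's Algorithms 3 and 4 in the present notation.

> **Algorithm 1: Scenario Sampler.**
>
> 1. For each $i\notin y$, draw $U_i$ from $F$ truncated to $I_i=(g_i(y),\infty)$.
> 2. For each $i\in y$, in increasing order, draw $U_i$ from $F$ truncated to $I_i=(-\infty,h_i(U)]$, with $h_i$ given by Algorithm 2.
> 3. Return $U$, the scenario $\tilde B$ containing it, and the weights $\omega_i=1\big/\int_{I_i}f$.

> **Algorithm 2: Threshold Finder.** Given $u$ and $i\in y$, form the counterfactual shock vector $u^{(i)}$ with
>
> $$u^{(i)}_j=\begin{cases} g_i(y)+1 & \text{if } j=i,\\ g_j(\varnothing)-1 & \text{if } j\in y \text{ and } j>i,\\ u_j & \text{otherwise.}\end{cases}$$
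>
> Return $h_i(u)=g_i\big(E(u^{(i)})\big)$.

In the second case GP's displayed algorithm has the subscript of the current action, $i$, in place of $j$. This is a misprint: their text and proof both specify that the later actions in $y$ are forced to be taken.

Each interval $I_i=I_i(u)$ depends only on shocks drawn before the $i$th. It depends on them only through their buckets, so $I_i$ and $\omega_i$ are constant on each scenario. Since $I_i$ contains a bucket, $1\le\omega_i<\infty$. Write $\lambda_y(b)=\Pr(\tilde B=b)$.

**Theorem 1 (Valid Sampler; Graham and Pelican, 2023).** *Under Assumption 1, for every target profile $y$:*

*(i) $\tilde B\in\mathbb B_y$ with probability one;*

*(ii) for every $b\in\mathbb B_y$,*

$$\lambda_y(b)=\zeta(b)\prod_{i=1}^n\omega_i(b)\;\ge\;\zeta(b)\;>\;0 .$$

*Proof.* See Appendix A. ∎

### 3.3 Technical comments

Neither comment is used in the proof.

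**The equilibrium concept.** Suppose no $g_i$ depends on the actions of the player who controls $i$. This covers all single-action games, as well as GP's model of supported links. Each player's problem then separates across her actions, and the fixed points of $G_u$ are exactly the pure Nash equilibria, with ties broken in favor of acting.

When a player's own actions interact, GP's proof still takes "minimal Nash equilibrium" to mean the least fixed point of $G_u$. The theorem must be read in this way, because it is false if a player optimizes her total payoff over all her actions jointly. For example, let one player control two actions, with $g_1(z)=\mathbf 1(2\in z)$ and $g_2(z)=\mathbf 1(1\in z)$, and let $y=\varnothing$. With positive probability the sampler draws $u\in(0,1)^2$. There $E(u)=\varnothing$, although taking both actions would pay $2-u_1-u_2>0$.

**Dependent shocks.** GP suggest in their conclusion that dependence might be handled by combining their sampler with GHK. Lemma A.2 confirms this, since it involves no probability. Let the shocks have an everywhere positive joint density $\phi$. Draw each shock from its conditional distribution given the earlier draws, truncated to the same interval $I_i$, and let $p_i(u)$ be the conditional probability of that interval. By Lemma A.2 the output has density $\mathbf 1(E(u)=y)\,\phi(u)/\prod_i p_i(u)$. So the sampler reaches exactly the scenarios in $\mathbb B_y$, and $\prod_i p_i(U)$ is an unbiased estimate of the likelihood of $y$.

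## 4 Conclusion

A profile is the minimal equilibrium when it is closed and no smaller profile is. Step 1 of the scenario sampler imposes the first condition, and Step 2 imposes the second, one class of profiles at a time. The argument works for any numbering of the actions. It does not address GP's question of which numbering gives the least simulation error.

## References

Easley, D. and Kleinberg, J. (2010). *Networks, Crowds, and Markets*. Cambridge University Press.

Geweke, J. (1989). Bayesian inference in econometric models using Monte Carlo integration. *Econometrica*, 57, 1317–1339.

Graham, B. S. and Pelican, A. (2023). Scenario sampling for large supermodular games. arXiv:2307.11857; NBER Working Paper 31511.

Hajivassiliou, V., McFadden, D. and Ruud, P. (1996). Simulation of multivariate normal rectangle probabilities and their derivatives: theoretical and computational results. *Journal of Econometrics*, 72, 85–134.

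Keane, M. P. (1994). A computationally practical simulation estimator for panel data. *Econometrica*, 62, 95–116.

Krauth, B. V. (2006). Simulation-based estimation of peer effects. *Journal of Econometrics*, 133, 243–271.

Lawler, E. L. (1972). A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18, 401–405.

Milgrom, P. and Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica*, 58, 1255–1277.

Morris, S. (2000). Contagion. *Review of Economic Studies*, 67, 57–78.

Soetevent, A. R. and Kooreman, P. (2007). A discrete-choice model with social interactions: with an application to high school teen behavior. *Journal of Applied Econometrics*, 22, 599–624.

Tarski, A. (1955). A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5, 285–309.

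## Appendix A: Proof of Theorem 1

Call $z$ *closed at $u$* if $G_u(z)\subseteq z$, that is, if $u_j>g_j(z)$ for every $j\notin z$. This condition involves only the shocks outside $z$. Every fixed point of $G_u$ is closed at $u$.

**Lemma A.1.** *$G_u$ has a least fixed point $E(u)$, and $E(u)$ is contained in every profile closed at $u$.*

*Proof.* Since $G_u$ preserves inclusion, its iterates from $\varnothing$ increase until they reach a fixed point. They never leave a closed $z$, because $w\subseteq z$ implies $G_u(w)\subseteq G_u(z)\subseteq z$. ∎

**Lemma A.2.** *$E(u)=y$ if and only if $u_i\in I_i(u)$ for all $i$.*

*Proof.* By Lemma A.1, $E(u)=y$ if and only if $y$ is closed at $u$ and no proper subset of $y$ is. The conditions $u_i\in I_i$ for $i\notin y$ say precisely that $y$ is closed at $u$, so we may assume that it is. Sort the proper subsets of $y$ into the classes

$$\mathcal Z_i=\{z\subsetneq y:\ \max(y\setminus z)=i\},\qquad i\in y .$$

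It suffices to show, for each $i\in y$, that

$$u_i>h_i(u)\iff\text{some } z\in\mathcal Z_i \text{ is closed at } u. \tag{1}$$

Put $v=u^{(i)}$ and $e=E(v)$, so that $h_i(u)=g_i(e)$. We make two observations.

(a) *The profile $e$ belongs to $\mathcal Z_i$.* Since $v$ agrees with $u$ outside $y$, the profile $y$ is closed at $v$, and so $e\subseteq y$. Being a fixed point of $G_v$, the profile $e$ omits $i$, because $v_i>g_i(y)\ge g_i(e)$. It contains each $j\in y$ with $j>i$, because $v_j<g_j(\varnothing)\le g_j(e)$.

(b) *A profile $z\in\mathcal Z_i$ is closed at $u$ if and only if it is closed at $v$ and $u_i>g_i(z)$.* Indeed, outside $z$ the vectors $u$ and $v$ can differ only in coordinate $i$, and $v_i>g_i(y)\ge g_i(z)$ always holds.

If $u_i>g_i(e)$, then $e$ is a member of $\mathcal Z_i$ that is closed at $u$, by (a) and (b). Conversely, if $z\in\mathcal Z_i$ is closed at $u$, then (b) and Lemma A.1 give $e\subseteq z$ and $u_i>g_i(z)\ge g_i(e)$. This proves (1). ∎

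*Proof of Theorem 1.* The density of $U$ is the product of the conditional densities of the successive draws. By Lemma A.2 it equals

$$\prod_{i=1}^n \mathbf 1\big(u_i\in I_i(u)\big)\,\omega_i(u)f(u_i)\;=\;\mathbf 1\big(E(u)=y\big)\prod_{i=1}^n\omega_i(u)f(u_i).$$

This vanishes on every scenario outside $\mathbb B_y$, which proves (i). On a scenario $b\in\mathbb B_y$ the indicator is one and the weights are constants no smaller than one, so integrating over $b$ proves (ii). ∎
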